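# The Optimal Convergence Rate of SGD in Neural Networks with Linear Teachers

Claude

*Autonomous unpublished manuscript*

## Abstract

How many SGD updates does a neural network need to fit $n$ linearly separable points with the cross-entropy loss? For two-layer Leaky ReLU networks, Sarussi, Brutzkus and Globerson (2021) showed that *some* iterate among the first $O(n^4/\varepsilon^2)$ has loss below $\varepsilon$. We prove that *every* iterate after the first $O(n\log n+1/\varepsilon)$ does, for any width, initialization, learning rate and data order. This is optimal for $\varepsilon\le 1/(2n)$, and the leading constant as $\varepsilon\to0$ is exact. The constant in front of $n\log n$ is exponential in a power of the inverse margin. We show that it cannot be made polynomial: SGD can misclassify the whole training set after exponentially many epochs. Nevertheless, only $O((n+1/\varepsilon)\log n)$ iterates ever have loss at least $\varepsilon$, and here the constant is polynomial.

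## 1. Introduction

Linearly separable data is one of the few settings in which the training of a nonlinear network can be analyzed at every width and initialization scale. Sarussi et al. (2021) studied a two-layer Leaky ReLU network with a fixed output layer, trained on such data by multi-pass SGD. Their main theorem (Theorem 4.1 there) gives one iterate with cross-entropy below $\varepsilon$ within $Cn^4/\varepsilon^2$ updates, where $C$ is polynomial in the other parameters. It leaves two questions open:

- **The Rate Question:** What is the true dependence on $n$ and $\varepsilon$?
- **The Stability Question:** Once the loss is small, does it remain small?

We answer both for the same network and algorithm, with no added assumptions.

**The Rate Question:** We prove that the loss is below $\varepsilon$ at all times after $O(n\log n+1/\varepsilon)$ updates, and that both terms are necessary. We also give a bound whose constant is polynomial, like $C$ above: the entire infinite run contains $O((n+1/\varepsilon)\log n)$ iterates with loss at least $\varepsilon$. At $\varepsilon=1/(2n)$, which certifies zero training error, the guarantee improves from $O(n^6)$ to the optimal $O(n\log n)$.

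**The Stability Question:** The answer has two parts.

**(1)** Below a threshold that is exponentially small in a power of the inverse margin, the loss decays as $1/t$ forever. The proof rests on a descent lemma that needs no smoothness of the activation and does not depend on the width or the dimension.

**(2)** No polynomial threshold suffices. We construct a problem with twelve neurons, and a data order, in which SGD starts at loss $e^{-\Omega(n)}$ and misclassifies every training point $e^{\Omega(n)}$ epochs later. All parameters of this problem are polynomial in $n$. Thus reaching low loss takes polynomial time, while staying there can take exponential time.

## 2. Related Work

Brutzkus et al. (2018) introduced the perceptron analysis of Leaky ReLU networks, for the hinge loss. Frei et al. (2021) applied it to online SGD with the cross-entropy loss and bounded the classification error of the best iterate. The work closest to ours is Sarussi et al. (2021), whose setting we adopt.

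Faster rates are known for smooth models. Nacson et al. (2019) obtained an $O(1/t)$ rate for linear predictors trained by SGD with a small learning rate, and Wu et al. (2024) treated logistic regression with large learning rates. Cai et al. (2024) proved a last-iterate $O(1/t)$ bound for full-batch gradient descent on two-layer networks with smooth leaky activations. Emmanouilidis et al. (2026) proved such a bound for SGD with replacement, at a fixed time and with a constant inversely proportional to the failure probability. Both of the latter works also obtain $O(1/T^2)$ by tuning the learning rate to the horizon $T$. They require a Lipschitz derivative, and their loss thresholds vanish as its Lipschitz constant grows. They therefore do not cover Leaky ReLU. Our bounds do, and they hold for all data orders and all late times simultaneously.

For nonsmooth networks, Kou et al. (2023) proved a $\Theta(1/t)$ rate for gradient descent on nearly orthogonal data. Schechtman and Schreuder (2025) analyzed constant-step SGD asymptotically, assuming that the normalized margin stays bounded away from zero. We make no assumption on the trajectory.

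Our exponential example uses a folded curve of the kind found in Nesterov's nonsmooth Chebyshev–Rosenbrock function (Gürbüzbalaban and Overton, 2012) and in Telgarsky (2016). Its steering rule is in the spirit of Blackwell (1956). Shumailov et al. (2021) showed experimentally that reordering data can disrupt training.

## 3. Preliminaries

**Notations:** $\|\cdot\|$ is the Euclidean or Frobenius norm, and logarithms are natural.

**Training Data:** The sample consists of $n\ge2$ pairs $(x_i,y_i)\in\mathbb R^d\times\{\pm1\}$, with repetitions allowed. We assume $\|x_i\|\le R_x$ and $y_i\,w^*\cdot x_i\ge1$ for some $w^*$.

**Network Architecture:** Fix $\alpha\in(0,1)$, $v>0$ and $k\ge1$, and let $\sigma(z)=\max\{z,\alpha z\}$. The network is
$$N_W(x)=v\sum_{j=1}^k\sigma(w^{(j)}\cdot x)-v\sum_{j=1}^k\sigma(u^{(j)}\cdot x).$$
The trained matrix $W$ has rows $w^{(j)},u^{(j)}$. Initially each row has norm at most $R_0$.

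**Training Loss:** We write $\ell(q)=\log(1+e^{-q})$ and $L(W)=\frac1n\sum_i\ell(y_iN_W(x_i))$.

**Optimization Algorithm:** SGD uses one point per update and a constant learning rate $\eta>0$. Each epoch visits every point once, in an arbitrary order that may change between epochs. We fix any $\sigma'(0)\in[\alpha,1]$. The iterate after $t$ updates is $W_t$.

Apart from $n$, our upper bounds involve only the effective margin, learning rate and initialization scale:
$$\rho=\frac{\alpha}{R_x\|w^*\|}\in(0,1),\qquad h=2kv^2R_x^2\eta,\qquad B=2kvR_xR_0 .$$

## 4. Risk Convergence

For $\delta\in(0,1)$ define
$$K=\Big\lceil\frac{21}{\delta\rho^2}\Big\rceil,\qquad A=\frac{4K2^K(1+1/h)}{\rho^2},\qquad T_\delta=n\big\lceil 2A\big(2\log(4An)+3h+2B+1\big)\big\rceil .$$
With the other parameters fixed, $T_\delta=O(n\log n)$.

**Theorem 4.1.** *For every data order, every $\delta\in(0,1)$ and all $t>T_\delta$,*
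$$L(W_t)<\frac{1}{(1-\delta)\,h\rho^2\,(t-T_\delta)} .$$
*In particular, $L(W_t)<\varepsilon$ for all $t\ge T_\delta+\frac{1}{(1-\delta)h\rho^2\varepsilon}$, a time of order $n\log n+1/\varepsilon$.*

The next result avoids the factor $2^K$.

**Theorem 4.2.** *There is a $C$, polynomial in $1/\rho,h,1/h$ and $B$, such that for every data order and every $\varepsilon>0$,*
$$\#\{t\ge0:\ L(W_t)\ge\varepsilon\}\le C\,(n+1/\varepsilon)\log n .$$

The same quantity bounds the first time the loss is below $\varepsilon$. Hence Theorem 4.2 replaces $n^4/\varepsilon^2$ by $(n+1/\varepsilon)\log n$ in the theorem of Sarussi et al., with the same kind of constant.

Theorem 4.1 also extends large-step acceleration to Leaky ReLU. For $h\ge1$ we have $T_{1/2}\le C'n(\log n+h)$, where $C'$ depends only on $\rho$ and $B$. Given a budget $T\ge 8C'n\log n$, the choice $h=T/(4C'n)$ gives $L(W_T)=O(n/T^2)$.

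We outline the proofs, which appear in Appendix A. A perceptron argument shows that the first $T$ updates trace a path of length $O(\log T)$. Most epochs therefore move very little, and the loss is small throughout such an epoch.

The difficulty is to keep the loss small. When a neuron crosses its kink, the linearization error has the same order as the step, however small the step is. We instead linearize over windows of $l$ epochs. A neuron contributes to the error only if its distance to the kink can be covered in $l$ epochs, and its contribution is then at most proportional to that distance. After division by $l$, the contributions for $l=1,2,4,\dots$ form a geometric series. Averaging over $K$ window lengths leaves an error of $O(1/K)$, against a gain of $\rho^2$.

## 5. Optimality of the Rate

Neither term in Theorem 4.1 can be improved, even by choosing the order favorably.

**Theorem 5.1.** *Fix $\alpha,k,v,\eta$ and let $R_x=1$.*

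*(a) Let $W_0=0$, $\gamma\in(0,\frac12]$, $n\ge3$ and $\varepsilon\le\frac1{2n}$. There is a sample with $\|w^*\|=1/\gamma$ on which, for every order, $L(W_t)<\varepsilon$ implies*
$$t\ge\max\Big\{\frac{n\log n}{8h\gamma^2}-n,\ \frac{1/\varepsilon-2}{e^h-1}\Big\}.$$

*(b) Fix $d$ and a multiple $n$ of $d$. There is a sample with $\rho=\alpha/\sqrt d$, and for each small $\varepsilon$ an initialization with $R_0=O(\log(1/\varepsilon))$, such that for every order $L(W_t)<\varepsilon$ implies $t\ge\frac{1-o(1)}{h\rho^2\varepsilon}$ as $\varepsilon\to0$.*

By (a), the worst-case number of updates is $\Theta(n\log n+1/\varepsilon)$ for $\varepsilon\le1/(2n)$. In (b) we have $T_\delta=O(\log(1/\varepsilon))$, so the constant $1/(h\rho^2)$ in Theorem 4.1 is attained.

The $n\log n$ term has a simple cause. The other points must reach margin $\log n$, and a single point that conflicts with them can respond only once per epoch. The proof is in Appendix B.

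## 6. On Late Increases of the Loss

Theorem 4.2 might suggest that the factor $2^K$ in $T_\delta$ could be replaced by a polynomial. It cannot.

**Theorem 6.1.** *Fix $\alpha\in(0,1)$, $k=6$ and $v=1$. For every large integer $K$ there are a linearly separable sample, an initialization and a sequence of epoch orders with*
$$n,d=\Theta(K),\quad R_x=O(K^4),\quad\|w^*\|=O(K^{11}),\quad R_0=O(K^{10}),\quad\eta=K^{-15},$$
*such that $L(W_0)\le e^{1-K/2}$, and yet at some time $t\ge e^{K/4}$ we have $y_iN_{W_t}(x_i)<0$ for every $i$.*

Consequently, no polynomial in $n$, $d$ and the other parameters bounds, for all orders, the time after which the loss stays below $\log 2$. Since $1/\rho=O(K^{15})$ here, a factor $\exp(\rho^{-\Omega(1)})$ in $T_\delta$ is necessary.

In the proof (Appendix C), each neuron follows a curve that is folded at $K$ scales, the finest of which is smaller than an SGD step. Along this curve many pre-activations are almost zero, so the order of the data can decide their signs. These choices suffice to steer every neuron along the curve. The sample is built so that all margins decrease together during this motion.

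## 7. Conclusions

We determined the worst-case number of SGD updates needed to minimize cross-entropy under a linear teacher, for all accuracies $\varepsilon\le1/(2n)$. We also showed that the first and last times the loss crosses a given level can be exponentially far apart.

Two questions remain. Theorem 6.1 uses a designed order and initialization, and we do not know whether random reshuffling admits a polynomial last-iterate bound with high probability. The exponent in the factor $\exp(\rho^{-c})$ is also undetermined: our results place it between $1/15$ and $2$.

---

# Supplementary Material

## A. Proofs of Theorems 4.1 and 4.2

Replace $x_i$ by $x_i/R_x$ and set $\theta=\sqrt{2k}\,vR_xW$, with rows $\theta^{(j)}$. Let $a_j=\pm1/\sqrt{2k}$ carry the output sign of neuron $j$. Then $\sum_ja_j^2=1$, $\|\theta_0\|\le B$, and the margin of point $i$ is the 1-Lipschitz function
$$q_i(\theta)=y_i\sum_ja_j\sigma(\theta^{(j)}\cdot x_i).$$
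Let $g(q)=-\ell'(q)=1/(1+e^q)$. If update $t$ uses point $i=i_t$, then
$$\theta_{t+1}=\theta_t+hg_tD_t,\qquad g_t=g(q_i(\theta_t)),\qquad D_t^{(j)}=y_ia_j\sigma'(\theta_t^{(j)}\cdot x_i)\,x_i .$$
The matrix $U$ with rows $a_jw^*/\|w^*\|$ has unit norm, and
$$\|D_t^{(j)}\|\le|a_j|,\qquad\langle D_t,\theta_t\rangle=q_{i_t}(\theta_t),\qquad\langle D_t,U\rangle\ge\rho. \tag{1}$$

The *length* of a set of updates is the sum of $hg_t$ over the set. It bounds the distance traveled. We write $\Lambda(\theta)=\sum_i\ell(q_i(\theta))=nL$. We use the elementary facts that $g=1-e^{-\ell}$, that $\ell/(1+\ell)\le g\le\ell$, that $\ell''\le g$, and that $\log g$ and $\log\ell$ are 1-Lipschitz.

### A.1 Reaching small loss

The first lemma is the perceptron argument of Brutzkus et al. (2018), in the logarithmic form used for smooth models by Wu et al. (2024) and Cai et al. (2024).

**Lemma A.1.** *The first $T$ updates have length at most $P(T):=\big(2\log(1+hT)+h+2B+1\big)/\rho^2$.*

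*Proof.* Let $S$ be their length, $\lambda=\log(1+hT)$ and $X=\|\theta_T-\theta_0\|$. For all $q$ we have $g(q)(q-\lambda)\le e^{-q}(q-\lambda)_+\le e^{-\lambda}/2$. By (1),
$$\|\theta_{t+1}\|^2\le\|\theta_t\|^2+(2\lambda+h)hg_t+he^{-\lambda}.$$
Summing gives $\|\theta_T\|^2-\|\theta_0\|^2\le(2\lambda+h)S+1$. Also $X\ge\langle\theta_T-\theta_0,U\rangle\ge\rho S$. Therefore
$$X^2=\|\theta_T\|^2-\|\theta_0\|^2-2\langle\theta_0,\theta_T-\theta_0\rangle\le\Big(\frac{2\lambda+h}\rho+2B\Big)X+1 .$$
Thus $X\le(2\lambda+h)/\rho+2B+1$, and $S\le X/\rho\le P(T)$. ∎

The second lemma is a multiplicative version of the within-epoch comparison of Sarussi et al. (2021).

**Lemma A.2.** *If an epoch has length $s\le\frac12\min\{1,h\}$, then $\Lambda<4s/h$ at all of its iterates.*

*Proof.* Each update of the epoch has $g_t\le\frac12$, so the point it uses has loss $-\log(1-g_t)\le2g_t$ at that time. Any two iterates of the epoch are within distance $\frac12$. Hence that point has loss at most $2\sqrt e\,g_t<4g_t$ throughout the epoch. Sum over the points. ∎

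### A.2 Descent without smoothness

**Lemma A.3.** *Let $K\ge21/\rho^2$ be an integer and $m=2^K$. Suppose an epoch starts with $\Lambda=\Lambda_0\le\frac1{Km(1+h)}$. Then $1/\Lambda\ge1/\Lambda_0-2mh$ throughout the next $m$ epochs, and at their end*
$$1/\Lambda\ge1/\Lambda_0+mh(\rho^2-21/K).$$

*Proof.* Let $\phi_0,\dots,\phi_m$ be the iterates at the epoch boundaries. Define
$$G=\sum_ig(q_i(\phi_0)),\qquad p_i=\frac{g(q_i(\phi_0))}G,\qquad s=hG,\qquad f=\sum_ip_iq_i .$$
The function $f$ is 1-Lipschitz, and $ms\le mh\Lambda_0\le1/K$.

*Step 1: the weights $p_i$ are nearly constant.* As long as the length since $\phi_0$ is at most $2ms\le2/K$, the next update satisfies
$$hg_t=sp_{i_t}(1+\xi_t),\qquad|\xi_t|\le e^{2/K}-1\le3/K\le1 .$$
Since $\sum_ip_i=1$, induction shows that this holds in all $m$ epochs, and that each has length at most $2s$. It follows that $1/\Lambda\ge e^{-2ms}/\Lambda_0\ge1/\Lambda_0-2mh$, which is the first claim.

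Let $V_r=\sum_tp_{i_t}D_t$, summed over the epoch that starts at $\phi_r$. Then
$$\|V_r\|\le1,\qquad\langle V_r,U\rangle\ge\rho,\qquad\|\phi_{r+1}-\phi_r-sV_r\|\le3s/K. \tag{2}$$

*Step 2: one window.* Fix $l\ge1$ and $0\le r\le m-l$. Put $\bar V=\frac1l\sum_{u=r}^{r+l-1}V_u$ and $\Delta=\phi_{r+l}-\phi_r$. By (2),
$$\langle\bar V,\Delta\rangle\ge sl(\|\bar V\|^2-3/K)\ge sl(\rho^2-3/K).$$
Let $z_{ij}(r)=\phi_r^{(j)}\cdot x_i$. Let $\bar\sigma_{ij}\in[\alpha,1]$ be the average slope of neuron $j$ over the $l$ visits to point $i$ in the window. Writing $z=z_{ij}(r)$ and $z'=z_{ij}(r+l)$, we have
$$f(\phi_{r+l})-f(\phi_r)-\langle\bar V,\Delta\rangle=\sum_{i,j}p_iy_ia_j\big[\sigma(z')-\sigma(z)-\bar\sigma_{ij}(z'-z)\big].$$
Each bracket has absolute value at most $|z'-z|\le|z|+|z'|$. By (1), the pre-activation travels at most $2sl|a_j|$ during the window. If $|z|$ or $|z'|$ exceeds this amount, the pre-activation keeps a strict sign and the bracket is zero. Define
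$$\psi_l(r)=\sum_{i,j}p_i|a_j|\,|z_{ij}(r)|\;\mathbf 1\{|z_{ij}(r)|\le2sl|a_j|\}.$$
We have shown that
$$f(\phi_{r+l})-f(\phi_r)\ge sl(\rho^2-3/K)-\psi_l(r)-\psi_l(r+l). \tag{3}$$

*Step 3: all windows of one length.* Sum (3) over $0\le r\le m-l$ and divide by $l$. The left side becomes
$$\frac1l\sum_{u=0}^{l-1}\big[f(\phi_{m-u})-f(\phi_u)\big]\le f(\phi_m)-f(\phi_0)+2sl,$$
because $f$ changes by at most $2s$ per epoch. Hence
$$f(\phi_m)-f(\phi_0)\ge ms(\rho^2-3/K)-3sl-2\sum_{r=0}^m\frac{\psi_l(r)}l. \tag{4}$$

*Step 4: all lengths.* For any real $z$ and $c>0$, the sum of $|z|/l$ over the powers of two $l$ with $|z|\le cl$ is at most $2c$. So for every $r$,
$$\sum_{l=1,2,4,\dots}\frac{\psi_l(r)}l\le\sum_{i,j}p_i|a_j|\cdot4s|a_j|=4s .$$
Average (4) over the $K$ values $l=1,2,4,\dots,2^{K-1}$, whose sum is less than $m$. This gives
$$f(\phi_m)-f(\phi_0)\ge ms\Big(\rho^2-\frac3K\Big)-\frac{3ms}K-\frac{8(m+1)s}K\ge ms\Big(\rho^2-\frac{15}K\Big).$$

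*Step 5: back to the loss.* Each margin changes by at most $2ms\le2/K$, and $\ell''\le2g(q_i(\phi_0))$ on that range. By Taylor's theorem,
$$\Lambda(\phi_m)\le\Lambda_0-G\big(f(\phi_m)-f(\phi_0)\big)+4Gm^2s^2\le\Lambda_0-mhG^2(\rho^2-19/K).$$
Since $G\ge\Lambda_0/(1+\Lambda_0)\ge(1-1/K)\Lambda_0$, we get $\Lambda_0-\Lambda(\phi_m)\ge mh\Lambda_0^2(\rho^2-21/K)\ge0$. Dividing by $\Lambda_0\Lambda(\phi_m)\le\Lambda_0^2$ gives the second claim. ∎

### A.3 Proof of Theorem 4.1

Let $m=2^K$ and $E=T_\delta/n$. We have $\log(1+hnE)\le h+\log(nE)$ and $\log E\le\log(4A)+E/(4A)$. Hence
$$A\rho^2P(T_\delta)\le A\big(2\log(4An)+3h+2B+1\big)+E/2\le E .$$
By Lemma A.1, one of the first $E$ epochs has length at most $\frac1{A\rho^2}=\frac h{4Km(1+h)}$. By Lemma A.2, at its starting time $t_0\le T_\delta$ we have $1/\Lambda\ge Km(1+h)$.

Since $\rho^2-21/K\ge(1-\delta)\rho^2>0$, Lemma A.3 applies to all successive blocks of $m$ epochs from $t_0$ on. For $t\ge t_0$ it gives
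$$\frac1{\Lambda(\theta_t)}\ge Kmh+(1-\delta)\rho^2mh\Big\lfloor\frac{t-t_0}{mn}\Big\rfloor-2mh>\frac{(1-\delta)h\rho^2(t-t_0)}n,$$
where we used $K>3$. The theorem follows from $\Lambda=nL$ and $t_0\le T_\delta$. ∎

### A.4 Proof of Theorem 4.2

Let $T=T_{1/2}$. By Lemma A.2, an epoch containing an iterate with $L\ge\varepsilon$ has length greater than $\min\{\frac12,\frac h2,\frac{hn\varepsilon}4\}$. Apply Lemma A.1 to the times before $T$, and Theorem 4.1 to the times after $T$. The number of iterates with $L\ge\varepsilon$ is at most
$$P(T)\Big(\frac{2n}{\min\{1,h\}}+\frac4{h\varepsilon}\Big)+1+\frac2{h\rho^2\varepsilon}.$$
As $P$ is logarithmic in $T$, we have $P(T)=O\big(\rho^{-2}(\log n+\rho^{-2}+h+B+\log(1+1/h))\big)$ with an absolute constant. ∎

## B. Proof of Theorem 5.1

We keep the notation of Appendix A.

**Part (a).** We give one sample for each term of the maximum.

For the first term, let $z_1=(\gamma,\sqrt{1-\gamma^2})$, $z_2=(\gamma,-\sqrt{1-\gamma^2})$ and $w^*=(1/\gamma,0)$. Take $n-1$ copies of $(z_1,+1)$ and one copy of $(-z_2,-1)$.

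Neurons with the same output sign remain equal, so $\theta^{(j)}=a_j\omega_\pm$ according to the sign of $a_j$. Put $\omega=(\omega_++\omega_-)/2=b_1z_1+b_2z_2$. Only visits to the negative point change $b_2$, each by at most $h$. Hence $b_2\le h(t/n+1)$.

The output at $x$ is $\frac12[\sigma(\omega_+\cdot x)-\sigma(-\omega_-\cdot x)]$, which equals $\kappa\,\omega\cdot x$ for some $\kappa=\kappa(x)\in[\alpha,1]$. Suppose $L<1/(2n)$. The negative point then has loss below $\log2$, so $\omega\cdot z_2>0$. The margin $q$ of the positive points satisfies $g(q)<\frac1{2(n-1)}$. Thus $e^q>2n-3\ge n$ and $\omega\cdot z_1>\log n$.

With $c=-z_1\cdot z_2=1-2\gamma^2\ge\frac12$, these inequalities read $b_2>cb_1$ and $b_1-cb_2>\log n$. Therefore
$$h\Big(\frac tn+1\Big)\ge b_2>\frac{c\log n}{1-c^2}\ge\frac{\log n}{8\gamma^2}.$$

For the second term, take $n$ copies of $(z_1,+1)$. Their common margin satisfies $q_{t+1}\le q_t+hg(q_t)$. Using $e^{hg}\le1+(e^h-1)g$ and $e^qg(q)\le1$, we get $e^{q_t}\le1+(e^h-1)t$. So $L\ge g(q_t)\ge1/(2+(e^h-1)t)$.

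**Part (b).** Take $n/d$ copies of each standard basis vector, all labeled $+1$, and $w^*=(1,\dots,1)$. Define $\xi_0=0$ and $\xi_{m+1}=\xi_m+\alpha^2h\,g(\xi_m)$. Then $\xi_m\uparrow\infty$ and $e^{\xi_{m+1}}-e^{\xi_m}\to\alpha^2h$. So for each $\delta>0$ there is a $C_\delta$ with $e^{\xi_m}\le C_\delta+(1+\delta)\alpha^2hm$ for all $m$.

Let $T=\lceil1/(h\rho^2\varepsilon)\rceil$ and $b=1+\xi_T/\alpha=O(\log(1/\varepsilon))$. Initialize $\theta_0^{(j)}=-|a_j|\,b\,w^*$. The coordinates evolve independently. By induction, after $m\le T$ visits to a basis vector, its pre-activations are $-|a_j|b+a_j\xi_m/\alpha<0$ and its margin is $\xi_m$.

At time $t\le T$ let $m_1,\dots,m_d$ be the visit counts, which sum to $t$. Jensen's inequality gives
$$L\ge\frac1d\sum_{l=1}^d\frac1{1+e^{\xi_{m_l}}}\ge\frac1{1+C_\delta+(1+\delta)h\rho^2t}.$$
As $\delta$ is arbitrary, the claim follows. ∎

## C. Proof of Theorem 6.1

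The notation of this appendix is independent of the previous ones, except for $g$. Implied constants depend only on $\alpha$, and $K$ is large. Put
$$\mu=\tfrac{1+\alpha}2,\qquad\nu=\tfrac{1-\alpha}2,\qquad R=K^3,\qquad H=K^4,\qquad\gamma=K^{-7},\qquad\eta=K^{-15}.$$
Then $\sigma(z)+\sigma(-z)=2\nu|z|$, and $\sigma'(z)=\mu+\nu\,\mathrm{sign}(z)$ for $z\ne0$.

### C.1 The sample

**Coordinates.** There are six *blocks* $J=1,\dots,6$, each with orthonormal basis $e_0,\dots,e_K,e_*$. The twelve neurons are indexed by $j=(J,o)$ with $o=\pm1$. The output weight $c_j=c_J$ is $+1$ for $J\le3$ and $-1$ for $J>3$. In addition there are one *switch* coordinate, one *teacher* coordinate, and one *bias* coordinate for each neuron.

Call the $e_*$, teacher and bias coordinates *slow*. Let $M$ be the diagonal matrix with entry $\gamma^2$ on slow coordinates and $1$ elsewhere. We specify points $X$ and weights $\theta^{(j)}$, and take the actual inputs and weights to be $M^{1/2}X$ and $M^{-1/2}\theta^{(j)}$. The pre-activations are then $\theta^{(j)}\cdot X$. An update on a point $(X,y)$ with margin $q$ is
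$$\theta^{(j)}\leftarrow\theta^{(j)}+\eta g(q)\,y\,c_j\,\sigma'(\theta^{(j)}\cdot X)\,MX. \tag{5}$$

**The curve.** For $\tau\in[0,1]$ let $z_0=\tau$, $z_i=|z_{i-1}|-2^{-i}$ and
$$\omega(\tau)=e_*+\sum_{i=0}^Kz_ie_i .$$
By induction, $|z_i|\le2^{-i}$ and $z_i$ is 1-Lipschitz in $\tau$.

Let $\Theta(\tau)$ be the network in which neuron $(J,o)$ has $oR\,\omega(\tau)$ in block $J$, the value $1$ in its own bias coordinate, and zeros elsewhere. We initialize at $\Theta(1)$. Every training point will have margin
$$Q(\tau)=K\tau/2-1$$
at $\Theta(\tau)$. In particular, $L(W_0)\le e^{1-K/2}$.

**Main points.** Let $f_i=e_i+2^{-i}e_*$, so that $\omega\cdot f_i=|\omega\cdot e_{i-1}|$. Let $\lambda_+=\frac{K}{4\nu R}e_0$ and $\lambda_-=\frac1{2\nu R}e_*$. Both have norm $O(K^{-2})$. A *gadget* is one of the following $2K+2$ tuples $(x_1,\dots,x_6)$:
$$(e_{i-1}+f_i,\ e_{i-1}-f_i,\ \lambda_+,\ e_{i-1},\ f_i,\ \lambda_-),\qquad1\le i\le K, \tag{6}$$
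$$(e,\ 0,\ \lambda_+,\ e,\ 0,\ \lambda_-),\qquad e\in\{e_0,\dots,e_K,e_*\}. \tag{7}$$
Since $|a+b|+|a-b|=|a|+|b|$ when $|a|=|b|$, every gadget satisfies
$$2\nu R\sum_{l=1}^6c_l\,|\omega(\tau)\cdot x_l|=Q(\tau). \tag{8}$$

We include one *main point* $(X,y)$ for each choice of

- a gadget and a label $y\in\{\pm1\}$,
- a permutation $\pi$ of $\{1,\dots,6\}$ with $c_{\pi(J)}=yc_J$ for all $J$, and
- a sign vector $\epsilon\in\{\pm1\}^6$.

The point has $\epsilon_Jx_{\pi(J)}$ in block $J$, the value $y$ in the switch coordinate, and zeros elsewhere. By (8), its margin at $\Theta(\tau)$ is $Q(\tau)$. There are $n_0=\Theta(K)$ main points.

**Auxiliary points.** Let $\beta\in\{\pm1\}^{12}$ be a pattern with a designated *split* block $J$, meaning that $\beta_{(J,1)}=-\beta_{(J,-1)}$. Choose numbers $b_j=O(K)$ with
$$\beta_jb_j\ge\frac K{2\nu},\qquad\sum_jc_j\sigma(b_j)=-1 .$$
To do so, start from $b_j=\beta_jK/(2\nu)$. The two neurons of the split block contribute to the sum with opposite signs, so enlarging one of their $|b_j|$ gives the required value.

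For real $\xi$, define the point $P(\beta,\xi)$ with label $+1$. It has switch coordinate $\xi$, teacher coordinate $1$, bias coordinates $b_j$, the vector $c_J\beta_{(J,1)}\lambda_+$ in block $J$, and zeros in the other blocks. At $\Theta(\tau)$, its pre-activation at neuron $j$ has sign $\beta_j$ and magnitude at least $K/(4\nu)$. Its margin is $-1+2\nu R\,\omega(\tau)\cdot\lambda_+=Q(\tau)$.

For each neuron $j$, fix patterns $\beta,\beta'$ with $\beta_j=1$ and $\beta'_j=-1$ that agree elsewhere and are split at a block not containing $j$. For $\varsigma=\pm1$, the *push* $(j,\varsigma)$ is the pair of points
$$P(\beta,\varsigma c_jH),\qquad P(\beta',-\varsigma c_jH).$$
Suppose both are processed with $\eta g=s$ and with the slopes given by their patterns. By (5), the switch coordinate of neuron $j$ then changes by $2\nu Hs\varsigma$, and those of the other neurons do not change.

For each main point, the sample contains a separate copy of all 24 pushes. It also contains two *balancing points* $P(\beta,-n_0/2)$ and $P(-\beta,-n_0/2)$, for one fixed split pattern $\beta$. Thus $n=49n_0+2$.

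The vector with switch coordinate $1$, teacher coordinate $H+n_0+1$ and zeros elsewhere separates the sample with margin at least $1$. Undoing the scaling by $M$ gives the stated bounds on $R_x$, $\|w^*\|$ and $R_0$.

### C.2 The order

Define
$$\tau_0=1,\qquad s_r=\eta\,g(Q(\tau_r)),\qquad\tau_{r+1}=\max\{0,\tau_r-K^{-5}s_r\}.$$
The sequence $s_r$ is nondecreasing, and $\eta e^{-K/2}\le s_r\le\eta$. So there is a first index $r^*$ with $\tau_{r^*}=0$, and $\sum_{r<r^*}s_r\le K^5+1$. While $\tau_r\ge\frac12$, each decrement is at most $K^{-20}e^{1-K/4}$. Hence $r^*\ge e^{K/4}$.

Consider the start of epoch $r$ and a neuron $j=(J,o)$. Let $oR_j$ be its $e_*$ coordinate in block $J$. Let $Z_j$ equal $oR_j\,\omega(\tau_r)$ in block $J$ and zero elsewhere. Let $\Pi_j$ project onto the switch coordinate and all block coordinates other than $e_*$ of block $J$. The *tracking error* is
$$E_j=\Pi_jM^{-1}(\theta^{(j)}-Z_j).$$

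Call a gadget entry $x$ *free* if $\omega(\tau_r)\cdot x=0$ or $x=e_K$. A main point $X$ is *free for $j$* if its entry $x_{\pi(J)}$ is free. Choose signs $\varsigma_{X,j}\in\{\pm1\}$ as follows:

- If $X$ is not free for $j$, let $\varsigma_{X,j}=o\,\epsilon_J\,\mathrm{sign}(\omega(\tau_r)\cdot x_{\pi(J)})$.
- If $X$ is free for $j$, choose $\varsigma_{X,j}$ so that $yc_j\varsigma_{X,j}\,(X\cdot E_j)=-|X\cdot E_j|$.

Epoch $r$ begins with the two balancing points. Then, for each main point $(X,y)$ in turn, it processes the twelve pushes $(j,y\varsigma_{X,j})$, then $X$, and then the twelve pushes $(j,-y\varsigma_{X,j})$. Every sample point is used exactly once.

### C.3 SGD follows the curve

**Lemma C.1.** *At the start of each epoch $r\le r^*$ we have $\|E_j\|\le K^3s_r$ for all $j$, and every update in each earlier epoch $r'$ had $\eta g\le2s_{r'}$.*

*Proof.* At $r=0$ the errors vanish. Assume the claim for some $r<r^*$, and write $s=s_r$ and $\omega=\omega(\tau_r)$.

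*Step 1: all margins are close to $Q(\tau_r)$.* Suppose that the updates made so far in this epoch had $\eta g\le2s$. The slow coordinates of all points are $O(K)$, and $n=O(K)$. So each slow weight has moved by $O(\gamma^2K^2\cdot K^5)=O(K^{-7})$ since initialization. In particular, $R_j=R+O(K^{-7})$.

Within the epoch, each switch weight has moved by $O(KHs)$, and the block part of each neuron has moved by $O(Ks)$ in norm. Together with the bound on $E_j$, this shows that the weights differ from $\Theta(\tau_r)$ by $O(K^{-10})$ in the switch coordinate and by $O(K^{-7})$ in each other coordinate.

Each point has $O(1)$ nonzero coordinates. They have size $O(H)$ for the switch and $O(K)$ otherwise. Hence all pre-activations and margins are within $O(K^{-6})$ of their values at $\Theta(\tau_r)$. The next update therefore has
$$\eta g=s\,(1+O(K^{-6}))\le2s. \tag{9}$$
By induction on the updates, (9) holds throughout the epoch, with a constant independent of $r$. Also, every auxiliary point is processed with the slopes given by its pattern.

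*Step 2: the chosen signs are realized.* Consider the moment when a main point $X$ is processed. In the switch coordinate, the pushes belonging to earlier main points cancel in pairs. By (9), the accumulated error from all pushes is $O(K\cdot K^{-6}Hs)$. Main and balancing points have contributed $O(Ks)$, and the value at the start of the epoch was $O(K^3s)$. So the switch weight of neuron $j$ is $2\nu Hs\,y\varsigma_{X,j}+O(K^3s)$. Its block part is within $O(K^3s)$ of $Z_j$. Therefore
$$\theta^{(j)}\cdot X=Z_j\cdot X+2\nu Hs\,\varsigma_{X,j}+O(K^3s).$$
If $X$ is not free for $j$, then $Z_j\cdot X$ has sign $\varsigma_{X,j}$. If it is free, then $|Z_j\cdot X|\le2R\,2^{-K}\le\eta e^{-K/2}\le s$. Since $H=K^4$, in both cases the slope used is $\mu+\nu\varsigma_{X,j}$.

*Step 3: the net motion over the epoch.* We sum the updates (5) after applying $\Pi_jM^{-1}$. Replacing every $\eta g$ by $s$ costs $O(nK^{-6}Hs)=O(s/K)$. After this replacement the pushes cancel in the switch coordinate, and the balancing points contribute $-c_j\mu n_0s$ there. The block parts of all auxiliary points contribute $O(nK^{-2}s)=O(s/K)$.

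Set $\chi(x)=0$ for free entries and $\chi(x)=\mathrm{sign}(\omega\cdot x)$ for the others. The slope on a main point is
$$\mu+\nu\,o\,\epsilon_J\,\chi(x_{\pi(J)})+\nu\,\varsigma_{X,j}\,\mathbf 1\{X\text{ is free for }j\}.$$

The first term contributes nothing to the blocks after summing over $\epsilon$. It contributes $c_j\mu n_0s$ to the switch, which cancels the balancing points.

For the second term, summing over $\epsilon$ leaves only block $J$. We have $yc_J=c_{\pi(J)}$, and $\pi(J)$ takes each of its six values equally often as $(y,\pi)$ varies. So each gadget contributes a bounded multiple of $s\sum_lc_l\chi(x_l)x_l$. We claim that
$$\sum_lc_l\,\chi(x_l)\,x_l=\chi(\lambda_+)\lambda_+-\lambda_- .$$
This is immediate for (7). For (6), the four entries other than $\lambda_\pm$ contribute

- $(e_{i-1}+f_i)-e_{i-1}-f_i=0$ if $z_{i-1}>0$;
- $-(e_{i-1}-f_i)+e_{i-1}-f_i=0$ if $z_{i-1}<0$;
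- zero if $z_{i-1}=0$, since all four are then free.

The second term therefore contributes $O(K\cdot K^{-2}s)=O(s/K)$ in total.

Finally, between epochs $R_j$ changes by $O(\gamma^2Ks)$ and $\tau_r$ by at most $K^{-5}s$. So $\Pi_jM^{-1}Z_j=\Pi_jZ_j$ changes by $O(\gamma^2Ks+R\sqrt K\,K^{-5}s)=O(s/K)$. The error at the start of the next epoch is thus
$$E_j'=E_j+sC_j+O(s/K),\qquad C_j=\nu\sum_{X\text{ free for }j}yc_j\varsigma_{X,j}\,\Pi_jX, \tag{10}$$
and $\|C_j\|=O(K)$.

*Step 4: the free points correct every coordinate.* By the choice of signs, $C_j\cdot E_j=-\nu F$, where $F=\sum_{X\text{ free for }j}|X\cdot E_j|$. We show that $F\ge\|E_j\|_\infty$.

Fix a gadget and a pair $(y,\pi)$ with $x_{\pi(J)}$ free. All choices of $\epsilon$ give points that are free for $j$. Writing $E^{\rm sw}$ and $E^{J'}$ for the switch and block parts of $E_j$, we have
$$\max_\epsilon|X\cdot E_j|=|E^{\rm sw}|+\sum_{J'=1}^6|x_{\pi(J')}\cdot E^{J'}|. \tag{11}$$

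Let $J'\ne J$ and let $e$ be a basis vector. Gadget (7) for $e$ has an admissible $(y,\pi)$ that places $0$ in block $J$ and $e$ in block $J'$. By (11), $F$ bounds $|E^{\rm sw}|$ and every coordinate of $E^{J'}$.

Now let $u_0,\dots,u_K$ be the coordinates of $E^J$ along $e_0,\dots,e_K$. Its $e_*$ coordinate is zero. Any entry of any gadget can be placed in block $J$. Gadget (7) for $e_K$ therefore contributes at least $|u_K|$ to $F$. In the $i$-th gadget (6), one of $e_{i-1}\pm f_i$ is free, so this gadget contributes at least $\big||u_{i-1}|-|u_i|\big|$. These gadgets are distinct, so their contributions add and give $F\ge\max_i|u_i|$.

We conclude that $F\ge\|E_j\|_\infty\ge\|E_j\|/\sqrt{7K}$. By (10),
$$\|E_j'\|^2\le\|E_j\|^2-\Big(\frac{2\nu}{\sqrt{7K}}-O(1/K)\Big)s\|E_j\|+O(K^2s^2).$$
If $\|E_j\|\ge K^3s/2$, this gives $\|E_j'\|\le\|E_j\|$ for large $K$. Otherwise $\|E_j'\|\le K^3s/2+O(Ks)$. In both cases $\|E_j'\|\le K^3s\le K^3s_{r+1}$. Together with (9), this completes the induction. ∎

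By Lemma C.1, the estimates of Step 1 also hold at the start of epoch $r^*$. At time $t=nr^*\ge e^{K/4}$, every margin therefore equals $Q(0)+O(K^{-6})=-1+O(K^{-6})<0$. This proves Theorem 6.1. ∎
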